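# Sharp Relations Between the Spectral Hypergraph Bounds on the Clique Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k!\lambda_k$ be the spectral radius of the $k$-clique $(k+1)$-graph of a graph with clique number $\omega$, and let $\lambda_0$ be the number of vertices. Rota Bulò and Pelillo proved the upper bound $\omega\le\lambda_k+k$ and a lower bound involving a Perron vector, and conjectured that both are monotone in $k$. We prove that $\lambda_k/(\omega-k)$ is nonincreasing for $0\le k<\omega$, and we find all cases of equality. This strengthens their upper bound theorem and proves its conjectured monotonicity, with a sharp rate. The conjecture for the lower bound is shown to fail at every $k$. We give a lower bound that uses the same eigenpair as theirs, is never smaller, and for $k\ge2$ can be larger by an arbitrary factor. Finally, for $1\le k<r\le n$, we show that the Turán graph uniquely maximizes $\lambda_k$ among $n$-vertex graphs with clique number at most $r$.

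## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph on $n$ vertices. A *$k$-clique* is a set of $k$ pairwise adjacent vertices, and $\mathcal C_k$ is the family of all $k$-cliques, with $\mathcal C_0=\{\emptyset\}$. The *clique number* $\omega=\omega(G)$ is the largest $k$ for which $\mathcal C_k$ is nonempty.

Since $\omega$ is hard to compute, much work has gone into estimating it by eigenvalues. The usual starting point is the following inequality [1]. For its equality case see, e.g., [2].

**Theorem 1 (Motzkin–Straus).** *Let $\omega(G)\le q$, where $q\ge2$, and let $\mathbf y\in\mathbb R^V_+$. Then*
$$2\sum_{\{u,v\}\in E}y_uy_v\le\Big(1-\frac1q\Big)\Big(\sum_{v\in V}y_v\Big)^2 .$$
*If all $y_v$ are positive, equality holds exactly when $G$ is complete $q$-partite and its parts have equal weight.*

Wilf [3,4] showed that $s^2/(s^2-\rho)\le\omega\le\rho+1$, where $\rho$ is the spectral radius of $G$ and $s$ is the sum of the entries of a unit Perron vector. Rota Bulò and Pelillo [5] extended both bounds using a theorem of Sós and Straus [6]. Their *$k$-clique $(k+1)$-graph* $H_k=H_k(G)$ has vertex set $\mathcal C_k$, and each $(k+1)$-clique contributes one edge, formed by its $k$-subsets. Let $\rho(H_k)$ be the spectral radius of its 0–1 adjacency tensor. We put
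$$\lambda_k=\rho(H_k)/k!,\qquad\lambda_0=n,\qquad\psi_k(r)=(r-k)\binom rk^{-1/k}.$$
The function $\psi_k$ is strictly increasing on $[k,\infty)$ [5, Lemma 1].

**Theorem 2 (Rota Bulò–Pelillo).** *Let $1\le k\le\omega$, and let $\mathbf x$ be a Perron vector of $H_k$ with $\|\mathbf x\|_{k+1}=1$. Then $L_k\le\omega\le U_k$, where*
$$L_k=\psi_k^{-1}\bigg(\frac{\lambda_k}{\|\mathbf x\|_k^{k+1}}\bigg),\qquad U_k=\lambda_k+k .$$

They conjectured [5, Sect. 4] that $U_k$ is nonincreasing and $L_k$ is nondecreasing in $k$.

For the adjacency matrix, other lower bounds include Nikiforov's $\omega\ge2|E|/(2|E|-\rho^2)$ [7] and the recent bound $\omega\ge n/(n-\sqrt{s^+})$ of Liu, Tang and Zhang [8]. Here $s^+$ is the sum of the squares of the positive eigenvalues. Higher-order bounds have come from the clique tensor of Liu and Bu [9], which is indexed by the vertices of $G$, and from their localization [10]. Xu and Fan [11] bound the signless Laplacian of the clique complex in its top dimension. Closest to our work are the entropy inequalities of Chao and Yu [12,13]. Section 4 specifies what we take from them.

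This paper compares consecutive levels of the hierarchy. Our main result, Theorem 3, gives
$$\frac n\omega\ \ge\ \frac{\lambda_1}{\omega-1}\ \ge\ \frac{\lambda_2}{\omega-2}\ \ge\ \cdots\ \ge\ \frac{\lambda_{\omega-1}}1\ \ge\ 1. \tag{1}$$
The first inequality is Wilf's, and the upper bound in Theorem 2 says only that each ratio is at least $1$. We then improve the lower bound in Theorem 2 and find the best lower bound in terms of $n$ and $\lambda_k$. Lastly, we compare the bounds and disprove the monotonicity of $L_k$.

## 2 Spectral Theory of Clique Hypergraphs

We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$. For a clique $R$, let $N(R)$ be the set of vertices $v\notin R$ such that $R+v$ is a clique. The subgraph $G_R$ induced on $N(R)$ has clique number at most $\omega-|R|$.

For $\mathbf x\in\mathbb R_+^{\mathcal C_k}$ and $T\in\mathcal C_{k+1}$, write $\mathbf x^T=\prod_{v\in T}x_{T-v}$. The variational formula for the spectral radius [5, Eq. (8)] reads
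$$\lambda_k=\max\Big\{(k+1)\sum_{T\in\mathcal C_{k+1}}\mathbf x^T:\ \mathbf x\ge0,\ \|\mathbf x\|_{k+1}=1\Big\}. \tag{2}$$
We take $\lambda_k=0$ when there are no $(k+1)$-cliques. A *Perron vector* is a maximizer in (2). By the Lagrange conditions, it satisfies
$$\sum_{T\supset S}\mathbf x^T=\lambda_kx_S^{k+1}\qquad(S\in\mathcal C_k). \tag{3}$$

We use four standard facts.

**(F1)** A connected uniform hypergraph has a unique Perron vector, and it is positive [14,15]. This vector is therefore invariant under automorphisms.

**(F2)** By homogeneity, the spectral radius of a hypergraph is the largest spectral radius of a component. Perron vectors vanish on components with smaller spectral radius.

**(F3)** If $G$ is complete multipartite with more than $k$ parts, then $H_k$ is connected. Indeed, a vertex of a $k$-clique can be exchanged in one step for any vertex in an unused part, and in two steps for any vertex in its own part.

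**(F4)** Let $K_r[t]$ be the complete $r$-partite graph with parts of size $t$. For $k<r$ we have $\lambda_k(K_r[t])=(r-k)t$, and the Perron vector is constant. This follows from $(k+1)\mathbf x^T\le\sum_{v\in T}x_{T-v}^{k+1}$, since $H_k$ is regular of degree $(r-k)t$.

Passing to a subgraph cannot increase $\lambda_k$, so (F4) with $t=1$ recovers $\lambda_k\ge\omega-k$.

## 3 New Bounds Based on Consecutive Spectral Radii

**Theorem 3 (Ratio Inequality).** *For every graph and every $1\le k<\omega$,*
$$\frac{\lambda_k}{\omega-k}\le\frac{\lambda_{k-1}}{\omega-k+1}.$$
*Equality holds if and only if $t=\lambda_{k-1}/(\omega-k+1)$ is an integer and $G$ contains $K_\omega[t]$.*

The proof needs a system of weights that encodes $\lambda_{k-1}$. It is a rescaled form of the normal labelings of Lu and Man [16].

**Lemma 1.** *Let $1\le k\le\omega$. There are numbers $b(R,v)>0$, for $R\in\mathcal C_{k-1}$ and $v\in N(R)$, such that*
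$$\sum_{v\in N(R)}b(R,v)\le\lambda_{k-1}\quad(R\in\mathcal C_{k-1}),\qquad\prod_{v\in S}b(S-v,v)=1\quad(S\in\mathcal C_k). \tag{4}$$

*Proof.* For $k=1$ take $b=1$. For $k\ge2$, let $\mathbf z>0$ agree on each component of $H_{k-1}$ with the Perron vector of that component. Set $b(R,v)=\mathbf z^{R+v}/z_R^k$. The first condition follows from (3) and (F2). The product in the second is $(\mathbf z^S)^k/(\mathbf z^S)^k=1$. ∎

*Proof (Theorem 3).* Put $q=\omega-k+1\ge2$. Let $\mathbf x$ be a Perron vector of $H_k$, take $b$ as just constructed, and define
$$y(R,v)=\big(x_{R+v}^{k+1}\,b(R,v)\big)^{1/2}.$$
For $T\in\mathcal C_{k+1}$, the product condition in (4) gives
$$\prod_{\{u,v\}\subset T}y(T-u-v,u)\,y(T-u-v,v)=\prod_{v\in T}\prod_{u\in T-v}\big(x_{T-v}^{k+1}\,b(T-v-u,u)\big)^{1/2}=(\mathbf x^T)^{\binom{k+1}2}.$$
By the AM–GM inequality,
$$\binom{k+1}2\mathbf x^T\le\sum_{\{u,v\}\subset T}y(T-u-v,u)\,y(T-u-v,v).$$
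We sum over $T$ and group the terms by $R=T-u-v$. Theorem 1 for $G_R$, the Cauchy–Schwarz inequality and (4) then yield
$$\begin{aligned}
k\lambda_k&\le\sum_{R\in\mathcal C_{k-1}}2\sum_{\{u,v\}\in E(G_R)}y(R,u)\,y(R,v)\\
&\le\Big(1-\frac1q\Big)\sum_R\Big(\sum_{v\in N(R)}y(R,v)\Big)^2\\
&\le\Big(1-\frac1q\Big)\lambda_{k-1}\sum_R\sum_{v\in N(R)}x_{R+v}^{k+1}=\Big(1-\frac1q\Big)k\lambda_{k-1}.
\end{aligned} \tag{5}$$
This proves the inequality. If $G$ contains $K_\omega[t]$, then $\lambda_k\ge(\omega-k)t$ by (F4), so equality holds.

Conversely, suppose that equality holds. Call $R\in\mathcal C_{k-1}$ *active* if $x_{R+v}>0$ for some $v\in N(R)$. For active $R$, the last inequality of (5) forces $\sum_vb(R,v)=\lambda_{k-1}$. It also forces $x_{R+v}^{k+1}$ to be proportional to $b(R,v)$. Thus every $x_{R+v}$ is positive, and $y(R,\cdot)$ is proportional to $b(R,\cdot)$. The equality case of Theorem 1 now shows:

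$(*)$ *If $R$ is active, then $G_R$ is complete $q$-partite, and $b(R,\cdot)$ sums to $t$ on each part.*

For $k=1$ this finishes the proof, so let $k\ge2$. By the positivity just noted, the active cliques form a union of components of $H_{k-1}$.

By $(*)$, an active clique extends to an $\omega$-clique $C$. All $(k-1)$-subsets $R$ of $C$ are active, by (F3). For $c\in C$ put $V_c=N(C-c)$. The set $C\setminus R$ has one vertex in each part of $G_R$, so these parts are exactly the sets $V_c$ with $c\in C\setminus R$. Any two vertices of $C$ lie outside some such $R$, because $k-1\le\omega-2$. Hence the sets $V_c$ are the parts of an induced complete $\omega$-partite subgraph $K$.

By (F3), all $(k-1)$-cliques of $K$ are active. The same construction therefore applies to any $\omega$-clique $C'$ of $K$, and it gives a graph $K'\supseteq K$. Since $C$ is an $\omega$-clique of $K'$, symmetry gives $K'=K$. Consequently $N(R)\subseteq V(K)$ for every $(k-1)$-clique $R$ of $K$. In other words, $H_{k-1}(K)$ is a component of $H_{k-1}(G)$.

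On this component, the vector $\mathbf z$ of Lemma 1 is invariant under permutations within the parts, by (F1). So $(*)$ gives $b(R,v)=t/|V_c|$ whenever $R\subset C-c$ and $v\in V_c$. By (4), $\prod_{c\in S}|V_c|=t^k$ for every $k$-subset $S$ of $C$. As $k<\omega$, comparing two subsets that differ in one element shows that all parts have the same size, which must be $t$. ∎

Since $\lambda_{\omega-1}\ge1$, the chain (1) follows. It settles the first half of the conjecture.

**Corollary 1 (Monotonicity of the Upper Bound).** *Put $U_0=n$. For $1\le k\le\omega$,*
$$0\le U_k-\omega\le\frac{\omega-k}{\omega-k+1}\,(U_{k-1}-\omega).$$
*In particular $U_k\le U_{k-1}$, and the inequality is strict unless $U_{k-1}=\omega$. Moreover,*
$$\omega\ge D_k:=k+\frac{\lambda_k}{\lambda_{k-1}-\lambda_k}.$$

*Proof.* We have $\lambda_k\le\frac{\omega-k}{\omega-k+1}\lambda_{k-1}$, trivially so for $k=\omega$. Subtracting $\omega-k$ from both sides gives the first claim. Solving for $\omega$ gives the last. ∎

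The contraction factor is attained at every level by $K_\omega[t]$. The corollary also shows that Theorem 2 gives the best upper bound obtainable from $\lambda_1,\dots,\lambda_k$ alone. Indeed, add to $G$ a disjoint clique on $\lfloor U_k\rfloor$ vertices. The clique number becomes $\lfloor U_k\rfloor$, while $\lambda_1,\dots,\lambda_k$ do not change, because $\lfloor U_k\rfloor-j\le U_j-j=\lambda_j$ for $j\le k$.

## 4 A New Bound Based on the Perron Vector

The bound $D_k$ uses two hypergraphs. This section gives a bound that is at least as good as both $D_k$ and $L_k$, and that needs only the leading eigenpair of $H_k$.

Let $1\le k<\omega$ and let $\mathbf x$ be a Perron vector of $H_k$. Choose $S\in\mathcal C_k$ with probability $x_S^{k+1}$, and list its vertices in uniformly random order as $X_1,\dots,X_k$. With $h$ denoting Shannon entropy in natural units, put
$$\ell_j=\exp h(X_{j+1}\mid X_1,\dots,X_j)\quad(0\le j<k),\qquad\ell_k=\lambda_k.$$
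The entropies are computed directly from the sums $\sum_{S\supseteq A}x_S^{k+1}$, where $A$ ranges over cliques of size at most $k$.

**Theorem 4 (Improved Lower Bound).** *For $1\le k<\omega$ we have $\ell_0>\dots>\ell_k>0$ and*
$$\omega\ \ge\ B_k:=\max_{1\le j\le k}\Big(j+\frac{\ell_j}{\ell_{j-1}-\ell_j}\Big)\ \ge\ \max\{L_k,D_k\},$$
*where $L_k$ is computed from the same vector $\mathbf x$. Moreover, $B_k>L_k$ unless all nonzero entries of $\mathbf x$ are equal.*

We first prove a lemma. Comparing successive conditional entropies of a randomly ordered edge, and expressing spectral radii through entropy, are ideas of Chao and Yu [12,13]. Inequality (6) below is a conditional form of their entropic Turán theorem [13], applied here to the Perron vector of $H_k$. The lemma also gives a second proof of the inequality in Theorem 3.

**Lemma 2.** *We have $\ell_{k-1}\le\lambda_{k-1}$, and*
$$\ell_j\le\frac{\omega-j}{\omega-j+1}\,\ell_{j-1}\qquad(1\le j\le k). \tag{6}$$

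*Proof.* Let $R=\{X_1,\dots,X_{k-1}\}$, and let $p_R$ be the law of $X_k$ given $R$. Given $S$, the vertex $X_k$ is uniform on $S$, so (4) implies $\mathbb E\log b(R,X_k)=0$. By Jensen's inequality and (4),
$$\log\ell_{k-1}=\mathbb E\log\frac{b(R,X_k)}{p_R(X_k)}\le\log\lambda_{k-1}.$$

Next, choose $T\in\mathcal C_{k+1}$ with probability $(k+1)\mathbf x^T/\lambda_k$ and order it uniformly as $X_1,\dots,X_{k+1}$. By (3), the first $k$ vertices have the law defined above. Given these vertices, which form the set $S$, the last vertex equals $v$ with probability $\mathbf x^{S+v}/(\lambda_kx_S^{k+1})$. By symmetry, $\mathbb E\log\mathbf x^T=(k+1)\,\mathbb E\log x_S$. Hence
$$h(X_{k+1}\mid X_1,\dots,X_k)=\log\lambda_k=\log\ell_k.$$

Now condition on $X_1,\dots,X_{j-1}$. The pair $(X_j,X_{j+1})$ has a symmetric law $p(u,v)$, with marginal $p(u)$. It is supported on the ordered edges of a graph with clique number at most $\omega-j+1$. Jensen's inequality and Theorem 1 give
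$$\sum_{u,v}p(u,v)\log\frac{p(u)p(v)}{p(u,v)}\le\log\Big(1-\frac1{\omega-j+1}\Big).$$
Averaged over $X_1,\dots,X_{j-1}$, the left side equals $\log(\ell_j/\ell_{j-1})$. ∎

*Proof (Theorem 4).* Inequality (6) shows that the $\ell_j$ decrease strictly and that $B_k\le\omega$. The term $j=k$ in $B_k$ is at least $D_k$, since $\ell_{k-1}\le\lambda_{k-1}$.

It remains to compare $B_k$ with $L_k$. Write $r=B_k>k$. By the definition of $B_k$, the sequence $\ell_j/(r-j)$ is nonincreasing for $0\le j\le k$. Thus $\ell_j\ge(r-j)\lambda_k/(r-k)$, and the chain rule gives
$$e^{h(S)}=\frac{\ell_0\cdots\ell_{k-1}}{k!}\ge\binom rk\Big(\frac{\lambda_k}{r-k}\Big)^k=\Big(\frac{\lambda_k}{\psi_k(r)}\Big)^k.$$
On the other hand, Jensen's inequality gives
$$\|\mathbf x\|_k^k=\mathbb E\,[1/x_S]\ge\exp(-\mathbb E\log x_S)=e^{h(S)/(k+1)},$$
with strict inequality unless $\mathbf x$ is constant on its support. Together, these show that $\lambda_k/\|\mathbf x\|_k^{k+1}\le\psi_k(r)$. Hence $L_k\le r$, with the stated strictness. ∎

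For $k=1$, the bound $\omega\ge B_1$ is the inequality of Chao and Yu evaluated at the Perron vector of $G$.

## 5 The Best Lower Bound for a Given Order

By (1), $\lambda_k\le(1-k/\omega)n$, and this is attained when $\omega$ divides $n$. We now find the exact maximum for every $n$. The *Turán graph* $\mathrm T_{n,r}$ is the complete $r$-partite graph on $n$ vertices whose part sizes differ by at most one.

**Theorem 5 (Turán-Type Bound).** *Let $1\le k<r\le n$. If $G$ has $n$ vertices and $\omega(G)\le r$, then $\lambda_k(G)\le\lambda_k(\mathrm T_{n,r})$. Equality holds only for $G\cong\mathrm T_{n,r}$.*

The case $k=1$ is the spectral Turán theorem [17]. An analogue for the clique tensor is due to Yu and Peng (see [18]). The first step of our proof adapts Zykov's symmetrization [19].

*Proof.* Let $\lambda>0$ be the maximum of $\lambda_k$ over the graphs in question. For any such graph $F$ and any $\mathbf x\ge0$ indexed by its $k$-cliques,
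$$\Phi(F,\mathbf x):=(k+1)\sum_T\mathbf x^T-\lambda\sum_Sx_S^{k+1}\le0.$$
If equality holds and $\mathbf x\ne0$, then $F$ is extremal and $\mathbf x$ is a multiple of a Perron vector.

Let $G$ be extremal, with Perron vector $\mathbf x$. Delete every edge that lies in no $(k+1)$-clique $T$ with $\mathbf x^T>0$. By (3), the support of $\mathbf x$ survives, so the remaining graph is extremal with the same Perron vector. It suffices to show that this graph is $\mathrm T_{n,r}$, since adding an edge to $\mathrm T_{n,r}$ creates an $(r+1)$-clique. We continue to call it $G$.

*Step 1: $G$ is complete $r$-partite.* Put $m_u=\sum_{T\ni u}\mathbf x^T$ and $m_{uw}=\sum_{T\ni u,w}\mathbf x^T$, so that $m_{uw}>0$ for every edge. By (3), the terms of $\Phi$ indexed by cliques containing $u$ sum to $(k+1)m_u-km_u=m_u$. Likewise, those containing both $u$ and $w$ sum to $2m_{uw}$.

To *clone* $v$, we add a vertex with the same neighbors as $v$, and give each new $k$-clique the entry of the corresponding clique through $v$. This does not increase the clique number.

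If $u$ and $v$ are nonadjacent, deleting $u$ and cloning $v$ changes $\Phi$ by $m_v-m_u$. By symmetry, $m_u=m_v$. Suppose that a vertex $v$ is adjacent to neither end of an edge $\{u,w\}$. Deleting $u$ and $w$ and cloning $v$ twice changes $\Phi$ by
$$2m_v-m_u-m_w+2m_{uw}=2m_{uw}>0,$$
which is impossible. Thus $G$ is complete multipartite, with more than $k$ parts.

If there are fewer than $r$ parts, split one of them into two nonempty parts to obtain a complete multipartite graph $F$. Extend $\mathbf x$ by zeros. Then $\Phi(F,\mathbf x)\ge0$, so $\mathbf x$ is a Perron vector of $H_k(F)$, and it is positive by (F1) and (F3). Since $F$ has a new $(k+1)$-clique, $\Phi(F,\mathbf x)>0$, a contradiction.

*Step 2: larger parts have no larger entries.* Let the parts $V_1,\dots,V_r$ have sizes $n_1,\dots,n_r$. By (F1) and (F3), $x_S$ is positive and depends only on the set $I$ of parts that $S$ meets. Equation (3) becomes
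$$\lambda x_I^k=\sum_{j\notin I}n_j\prod_{i\in I}x_{I-i+j}. \tag{7}$$
Suppose that $n_\alpha\ge n_\beta$. Let $\tau$ be the maximum of $x_{J+\alpha}/x_{J+\beta}$ over all $(k-1)$-sets $J$ avoiding $\alpha$ and $\beta$. We claim that $\tau\le1$.

Take a maximizing $J$, and compare (7) for $I=J+\alpha$ with (7) for $I=J+\beta$. For $j\ne\alpha,\beta$, the ratio of corresponding terms is at most $\tau^{k-1}$. The two remaining terms have ratio
$$\frac{n_\beta\,x_{J+\beta}}{n_\alpha\,x_{J+\alpha}}\le\frac1\tau.$$
If $\tau>1$, we obtain $\tau^k\le\tau^{k-1}$, which is false. This proves the claim.

*Step 3: the parts are balanced.* Suppose that $n_\alpha\ge n_\beta+2$, and take $u\in V_\alpha$ and $w\in V_\beta$. Then
$$m_u=a_u+n_\beta m_{uw},\qquad m_w=a_w+n_\alpha m_{uw},$$
where $a_u$ collects the cliques through $u$ that miss $V_\beta$, and $a_w$ those through $w$ that miss $V_\alpha$. Step 2 and the bijection $T\mapsto T-u+w$ give $a_u\le a_w$. Deleting $u$ and then cloning $w$ changes $\Phi$ by
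$$-m_u+m_w-2m_{uw}=a_w-a_u+(n_\alpha-n_\beta-2)m_{uw}\ge0.$$
The new graph is therefore extremal, and the same numbers $x_I$ satisfy (7) with the sizes $n_\alpha-1$ and $n_\beta+1$. But when $\beta\in I$ and $\alpha\notin I$, the right side of (7) has strictly decreased. This contradiction completes the proof. ∎

Thus, if $\lambda_k(G)>0$, then $\omega(G)$ is at least the smallest $r$ with $\lambda_k(\mathrm T_{n,r})\ge\lambda_k(G)$.

## 6 Comparing the Bounds

We begin with the second half of the conjecture. The lower bound of Theorem 2 can drop by an arbitrary amount in one step.

**Theorem 6 (Failure of Monotonicity).** *Let $k\ge1$ and $r\ge k+2$ be integers, and let $\varepsilon>0$. There is a graph for which $H_k$ and $H_{k+1}$ have unique Perron vectors and*
$$L_k=r,\qquad L_{k+1}<k+1+\varepsilon.$$
*For $k\ge2$, the graph can be chosen connected.*

The construction uses rings of cliques. Let $s\ge1$, $m\ge2s$ and $N\ge4$. The graph $W(N,m,s)$ is the union of $N$ cliques of size $m$, called *blocks*, arranged in a cycle. Consecutive blocks share exactly $s$ vertices, and all other pairs of blocks are disjoint.

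**Lemma 3.** *The graph $W=W(N,m,s)$ has clique number $m$, and*
$$m-j\le\lambda_j(W)\le m+2s-j\qquad(1\le j\le m).$$
*The hypergraph $H_s(W)$ is connected, and $L_s(W)\to s$ as $N\to\infty$ with $m$ and $s$ fixed.*

*Proof.* Each vertex lies in one block or in two consecutive blocks. Since $N\ge4$, every clique lies in a block, so $\omega(W)=m$.

Let $A$ be the adjacency matrix and $M$ the vertex–block incidence matrix. Then $A+I\le MM^{\mathsf T}$ entrywise, and all row sums of $M^{\mathsf T}M$ equal $m+2s$. Hence $U_1\le m+2s$, and Corollary 1 gives the estimates for $\lambda_j$.

The $s$-subsets of a block lie in one component of $H_s(W)$, and consecutive blocks share an $s$-subset. So $H_s(W)$ is connected, and its Perron vector $\mathbf x$ is invariant under rotation of the ring. Every $s$-clique has $N$ distinct rotations, which gives $x_S^{s+1}\le1/N$. It follows that
$$\|\mathbf x\|_s^s=\sum_Sx_S^{s+1}/x_S\ge N^{1/(s+1)}.$$
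Therefore $\psi_s(L_s)\le(m+s)N^{-1/s}\to0=\psi_s(s)$. ∎

*Proof (Theorem 6).* Put $t=2k+5$ and $m=(r-k-1)t+k+2$. Let $G$ be the disjoint union of $K=K_r[t]$ and $W=W(N,m,k+1)$. By (F4) and Lemma 3,
$$\lambda_k(K)=m+k+3>\lambda_k(W),\qquad\lambda_{k+1}(K)=m-k-2<\lambda_{k+1}(W).$$
By (F1)–(F4), the unique Perron vector of $H_k(G)$ is constant on the $\binom rkt^k$ cliques of size $k$ in $K$, and zero elsewhere. Thus $\|\mathbf x\|_k^{k+1}=t\binom rk^{1/k}$, which gives $L_k=r$.

The unique Perron vector of $H_{k+1}(G)$ is that of $H_{k+1}(W)$. Hence $L_{k+1}<k+1+\varepsilon$ for large $N$.

For $k\ge2$, joining $K$ to $W$ by one edge creates no triangle and changes neither bound. ∎

The same rings show how much is gained by the new bounds. Fix $k\ge2$ and $m\ge2k$. On $W(N,m,k)$, Lemma 3 gives
$$B_k\ge D_k\ge k+\frac{m-k}{2k+1}>\frac{\omega}{2k+1}$$
for every $N$, whereas $L_k\to k$ as $N\to\infty$. The bounds of [7] and [8] quoted in Section 1 both tend to $1$. This is because $\rho$ stays bounded, $n$ and $|E|$ grow linearly in $N$, and $s^+\le2|E|$. Since $m$ is arbitrary, $B_k$ and $D_k$ can exceed all three earlier bounds by any prescribed factor.

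By Theorem 6, $L_2$ can be far below Wilf's bound $L_1$. This never happens for $D_2$, and hence never for $B_2$.

**Theorem 7.** *If $G$ has an edge, then $D_1\le L_1\le D_2$ for every choice of Perron vector of $G$.*

*Proof.* We use a weighted version of the Moon–Moser counting argument [20]. Let $\mathbf x$ be a Perron vector of $G$, and put $s=\sum_vx_v$ and $c=\sum_vx_v^3$. Since $s^2\le n$,
$$D_1=\frac n{n-\lambda_1}\le\frac{s^2}{s^2-\lambda_1}=L_1.$$
For each edge $\{u,v\}$, inclusion–exclusion gives
$$\lambda_1(x_u+x_v)\le s+\sum_{w\in N(\{u,v\})}x_w.$$
Multiply by $x_ux_v$ and sum over the edges. As $\sum_Ex_ux_v(x_u+x_v)=\lambda_1c$, we get
$$\lambda_1^2c\le\frac{\lambda_1s}2+3\sum_{\{u,v,w\}\in\mathcal C_3}x_ux_vx_w.$$
Apply (2), after scaling, to the vector with entry $\sqrt{x_ux_v}$ on the edge $\{u,v\}$. The last term is then at most
$$\lambda_2\sum_E(x_ux_v)^{3/2}\le\frac{\lambda_2}2\sum_Ex_ux_v(x_u+x_v)=\frac{\lambda_1\lambda_2c}2.$$
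Hence $2\lambda_1-\lambda_2\le s/c\le s^2$, where $sc\ge1$ by the Cauchy–Schwarz inequality. Therefore
$$D_2=1+\frac{\lambda_1}{\lambda_1-\lambda_2}\ge1+\frac{\lambda_1}{s^2-\lambda_1}=L_1.\qquad∎$$

## 7 Conclusions

The spectral radii of the clique hypergraphs of a graph satisfy the sharp chain (1). As a result, the upper bounds of Rota Bulò and Pelillo decrease strictly until they reach the clique number. Their lower bounds are not monotone, and for $k<\omega$ each is dominated by the bound $B_k$ computed from the same eigenpair. For a given order and a given clique number greater than $k$, the Turán graph alone maximizes $\lambda_k$.

We have not proved that $D_k$ or $B_k$ is monotone in $k$. For $D_k$, monotonicity is equivalent to the inequalities $2\lambda_k\le\lambda_{k-1}+\lambda_{k+1}$ for $1\le k<\omega$. Theorem 7 gives the case $k=1$, and Theorem 3 gives the case $k=\omega-1$. We leave the intermediate cases open.
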